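\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\ESF}{\mathrm{ESF}}
\newcommand{\AESF}{\mathrm{AESF}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Necessary and sufficient conditions for the equivalence of sensitivity and influence functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the sensitivity function of a Lipschitz function of sample means converges to the influence function, almost surely and in expectation. Under finite variance, and a nonarithmetic condition in dimensions above one, the answer is a capacity test of Wiener type that involves the distribution only through its mean. We also characterize equivalence under all integrable distributions with a given mean, and a stable form of equivalence for general functionals. These results address an open question of Zhang (2024).
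\end{abstract}

\section{Introduction}
The effect of one observation on a statistical procedure can be measured in the population or in the sample \cite{Hampel}. Let $R$ be a functional, $R_n$ an estimator of $R(F)$ from i.i.d.\ observations $X_1,\dots,X_n$, and $F_n$ the empirical distribution. Write $F^t=(1-t)F+t\Delta_x$, where $\Delta_x$ is the point mass at $x$. The influence function and the sensitivity function are
\begin{align*}
\IF(x,R,F)&=\lim_{t\downarrow0}\,[R(F^t)-R(F)]/t,\\
\SF(x,R_n,F_n)&=(n+1)[R_{n+1}(X_1,\dots,X_n,x)-R_n(X_1,\dots,X_n)].
\end{align*}
The second need not converge to the first, as Croux (1998) showed for the median \cite{Croux}. Zhang (2024) \cite{Zhang} therefore introduced the expected sensitivity function and its limit,
\[
\ESF(x,R,F,n)=\E[\SF(x,R_n,F_n)],\qquad \AESF(x,R,F)=\lim_{n\to\infty}\ESF(x,R,F,n).
\]
We say that \emph{equivalence} holds if all three limits exist and
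\begin{equation}\tag{E}
\SF(x,R_n,F_n)\xrightarrow{a.s.}\AESF(x,R,F)=\IF(x,R,F).
\end{equation}

Theorem 1 of \cite{Zhang} proves (E) for the plug-in estimator of $R(F)=\phi(\int g\,dF)$ when $g$ is real and integrable and $\phi'$ is bounded and continuous. That paper asks for a necessary and sufficient condition. The related results known to us also give sufficient conditions. They include Cuevas \& Romo (1995) on estimating the influence function \cite{Cuevas}, and Parr (1985) and Shao (1993) on the jackknife under strong or continuous differentiability \cite{Parr,Shao}.

Our main result is a necessary and sufficient condition for (E) at a given $F$ and $x$, when $\phi$ is merely Lipschitz and $g$ is vector valued with finite variance. For a single mean, the condition lies strictly between differentiability and continuous differentiability. It is a relative of Wiener's test, versions of which are known for the heat equation \cite{Evans} and for random walks on $\Z^d$ \cite{Fukai,Uchiyama}. From that theory we borrow the comparison of hitting probabilities with capacities. The additional work here is to treat general distributions and moving targets, and to show that the necessary and the sufficient series can be made to match.

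Section 2 defines the test and states the results. Section 3 applies them to some nonsmooth functionals, and Section 4 discusses what remains open. Proofs are in the Appendices.

\section{A capacity test}
Until Theorem 3, $R(F)=\phi(\int g\,dF)$ and $R_n=R(F_n)$, where $g$ takes values in $\R^d$ and $\phi:\R^d\to\R$ has Lipschitz constant $L$. We put
\[
\mu=\int g\,dF,\qquad v=g(x)-\mu,\qquad D_h(y)=\frac{\phi(y+hv)-\phi(y)}{h},
\]
so that $\IF(x,R,F)=\lim_{h\downarrow0}D_h(\mu)$.

\subsection{Definition and elementary examples}
Let $B_r$ be the open ball of radius $r$ about $0$. For a finite measure $\nu$ with Fourier transform $\hat\nu(\xi)=\int e^{i\xi\cdot z}\nu(dz)$, and an open set $A$, the energy and the Bessel capacity are
\[
\En(\nu)=\int_{\R^d}\frac{|\hat\nu(\xi)|^2}{1+|\xi|^2}\,d\xi,\qquad
\Cp(A)=\sup\{1/\En(\nu):\ \nu\text{ a probability measure on }A\},
\]
with $\Cp(\emptyset)=0$; see \cite{Adams}. If $A\subset B_r$ with $r\ge1$, and $|A|$ denotes volume, then
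\begin{equation}\label{cap}
(2\pi)^{-d}|A|\le\Cp(A)\le C_dr^d,\qquad\text{and}\qquad \Cp(A)\ge1/\pi\ \text{ if } d=1,\ A\ne\emptyset .
\end{equation}
These bounds follow, in order, from Plancherel's theorem, from $|\hat\nu|\ge1/2$ on $B_{1/r}$, and from $|\hat\nu|\le1$.

For a number $b$, define the open sets
\[
A_k(\epsilon)=\big\{z:\ |D_h(\mu+2^{-k/2}z)-b|>\epsilon\ \text{ for some }h\in[2^{-k-1},2^{-k}]\big\}.
\]
They record where the difference quotients are far from $b$, on the scale of the fluctuations of a mean of $2^k$ observations. The test is
\begin{equation}\tag{W}
\sum_{k=1}^\infty\sum_{r=1}^\infty e^{-\epsilon r^2}\Cp\big(A_k(\epsilon)\cap B_r\big)<\infty\qquad\text{for every }\epsilon>0 .
\end{equation}
By monotonicity, nothing changes if the two occurrences of $\epsilon$ in the series vary independently.

\subsubsection*{Example 1: Strict differentiability}
Suppose that
\begin{equation}\tag{S}
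D_h(y)\to b\qquad\text{as } y\to\mu \text{ and } h\downarrow0,
\end{equation}
as happens when $\phi$ is continuously differentiable. For large $k$, the set $A_k(\epsilon)$ then avoids $B_{c2^{k/2}}$ for some $c>0$, so (W) holds by \eqref{cap}. The same estimate shows that (W) depends on $\phi$ only near $\mu$.

\subsubsection*{Example 2: A bounded derivative with one discontinuity}
Let $\phi(y)=y^2\sin(1/y)$, $\mu=0$ and $v=1$. Uniformly for $y=z\sqrt h$ with $1\le z<2$,
\[
D_h(y)=-2z^2\sin\Big(\frac1{2z^2}\Big)\cos\Big(\frac1y-\frac1{2z^2}\Big)+o(1).
\]
For small $h$ this takes values above $1/2$ and below $-1/2$. Whatever $b$ is, $A_k(1/2)\cap B_2$ is nonempty for large $k$, so (W) fails by \eqref{cap}.

\subsection{Equivalence of \textit{AESF}, \textit{SF} and \textit{IF}}
Call $g(X)$ \emph{nonarithmetic} if there is no $\theta\ne0$ with $\theta\cdot[g(X)-\mu]\in\Z$ almost surely. Every distribution with an absolutely continuous component is nonarithmetic.

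\begin{Thm}
Suppose that $g(X)$ has a finite, nonsingular covariance matrix.
\begin{itemize}
\item[(i)] If (W) holds for some $b$, then (E) holds with common value $b$. Moreover, $D_h(\mu+hw)\to b$ as $h\downarrow0$, uniformly for bounded $w$.
\item[(ii)] Suppose that $d=1$ or that $g(X)$ is nonarithmetic. If $\SF(x,R_n,F_n)$ converges with positive probability, then (W) holds for some $b$.
\end{itemize}
In the setting of (ii), therefore, (W) is necessary and sufficient for (E). When it fails, the sensitivity function almost surely has no limit.
\end{Thm}

For a single mean the test needs no capacities and is free of $x$. Let $\rho_k(\epsilon)\in[0,\infty]$ be the distance from $\mu$ to the set of $y$ such that
\[
|\phi(y+h)-\phi(y)-h\phi'(\mu)|>\epsilon h\quad\text{for some }h\in[2^{-k-1},2^{-k}].
\]

\begin{Cor}
Let $d=1$, $0<\operatorname{Var}g(X)<\infty$ and $g(x)\neq\mu$. Then (E) holds if and only if $\phi$ is differentiable at $\mu$ and
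\[
\sum_{k=1}^\infty\exp\{-\epsilon\,2^k\rho_k(\epsilon)^2\}<\infty\qquad\text{for every }\epsilon>0 .
\]
\end{Cor}

If only a first moment is assumed, as in \cite{Zhang}, more smoothness is needed.

\begin{Thm}
Fix $\phi$, $\mu$ and $v$, and consider all $(F,g,x)$ with $\int|g|\,dF<\infty$, $\int g\,dF=\mu$ and $g(x)=\mu+v$. The following are equivalent: (a) property (E) holds for all of them; (b) the AESF exists for all of them; (c) condition (S) holds for some $b$.
\end{Thm}

The implication (c)$\Rightarrow$(a) contains Theorem 1 and Corollary 1 of \cite{Zhang}. The Lipschitz assumption can also be relaxed. Suppose that
\[
|\phi(y)-\phi(y')|\le L(1+|y|+|y'|)^{p-1}|y-y'|\quad\text{and}\quad \int|g|^p\,dF<\infty
\]
for some $p\ge1$. Then $|\SF|\le C(1+n^{-1}\sum_i|g(X_i)|^p)$ is uniformly integrable, and the almost sure statements involve $\phi$ only near $\mu$. Hence Theorem 1, Corollary 1 and the implication (S)$\Rightarrow$(E) remain valid.

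Our last theorem assumes no particular form for $R$.

\begin{Thm}
Let $R$ be a functional on the distributions on a separable metric space. Let $R_n$ be symmetric, uniformly bounded estimators that are consistent for $R(G)$ under every $G$.
\begin{itemize}
\item[(i)] Suppose that $\ESF(x,R,F^t,n)$ converges boundedly for $t$ in some interval $[0,t_0]$, $t_0>0$. Then $\IF(x,R,F)$ exists and equals $\AESF(x,R,F)$ if and only if
\[
\lim_{h\downarrow0}\frac1h\int_0^h\AESF(x,R,F^t)\,dt=\AESF(x,R,F).
\]
\item[(ii)] Suppose that $R_n=R(F_n)$ and that the sensitivity function at $x$ is uniformly bounded. With $G\to F$ denoting weak convergence,
\[
\lim_{G\to F,\ n\to\infty}\ESF(x,R,G,n)=b\quad\Longleftrightarrow\quad
\lim_{G\to F,\ h\downarrow0}\frac{R(G^h)-R(G)}h=b,
\]
and in that case (E) holds with common value $b$.
\end{itemize}
\end{Thm}

\section{Application to some nonsmooth functionals}
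In Sections 3.1 and 3.2, functions of means are considered under the assumptions of Theorem 1(ii).

\subsection{Convex functions and maxima}
Let $\phi$ be convex, for instance a norm, the largest of several means, or the top eigenvalue of a symmetric mean matrix. Then \emph{(E) holds if and only if $v\cdot p$ is the same for all subgradients $p\in\partial\phi(\mu)$.} Indeed, $D_h(\mu)$ and $D_h(\mu-hv)$ tend to the largest and smallest values of $v\cdot p$, and under (E) these agree by Theorem 1. Conversely, $D_h(y)$ lies between $v\cdot p$ and $v\cdot p'$ for $p\in\partial\phi(y)$ and $p'\in\partial\phi(y+hv)$. Since $\partial\phi$ is bounded and has closed graph, the stated condition gives (S).

For the sample maximum under the uniform distribution on $[0,\theta]$, Zhang found $\AESF=\theta$ but $\IF=0$ at $x=\theta$. Theorem 3(i) explains this. Here $\ESF(\theta,R,F^t,n)=(1-t)^n\theta$, so the AESF drops to $0$ as soon as $t>0$.

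\subsection{Exact thresholds for differentiable functions}
Let $\mu=0$ and $v\ne0$. Take a unit vector $e$, a smooth function $0\le\beta\le1$ supported in $B_1$ with $\beta(0)=1$, and radii $\ell_j>0$ with $\gamma_j=2^j\ell_j\le1/4$ and $\gamma_j\to0$. Put
\[
\phi(y)=\sum_{j\ge3}\ell_j\,\beta\big((y-2^{-j}e)/\ell_j\big).
\]
This function is differentiable everywhere, its gradient is bounded, and $\IF=0$, so we take $b=0$. If $|D_h(y)|>\epsilon$, then $y$ or $y+hv$ lies in a bump with $\ell_j>\epsilon h$. Conversely, there are $\epsilon_0,c>0$ such that $|D_h|>\epsilon_0$ on a ball of radius $c\ell_j$ in the $j$th bump whenever $h\le c\ell_j$.

Let $d=1$ and $\ell_j=4^{-j}(\log j)^{-\alpha}$ with $\alpha\ge0$. For small $\epsilon$, these two facts give $\rho_k(\epsilon)\asymp2^{-j}$, where $\ell_j\asymp2^{-k}$. Thus $2^k\rho_k(\epsilon)^2\asymp(\log k)^\alpha$, and \emph{(E) holds if and only if $\alpha>1$.} Condition (S) fails for every $\alpha$. By Theorem 2, the finite variance assumption in Theorem 1 cannot be dropped.

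For $d\ge3$, \emph{(E) holds if and only if $\sum_j\gamma_j^{d-2}<\infty$.} To see this, recall that capacity is subadditive and translation invariant, with $\Cp(B_s)\asymp s^{d-2}+s^d$ \cite{Adams}. Put $w=2^{k/2-j}$. The part of $A_k(\epsilon)$ due to bump $j$ lies in a ball of radius $Cw\gamma_j$, and its points have norm at least $3w/4-|v|$. Its total contribution to (W) is at most
\[
C\gamma_j^{d-2}\sum_ke^{-cw^2}(w^{d-2}+w^d)\le C'\gamma_j^{d-2}.
\]
In the other direction, $A_{2j}(\epsilon_0)\cap B_2$ contains a ball of radius $c\gamma_j$ unless $\gamma_j<2^{-j}/c$, and the exceptional $\gamma_j^{d-2}$ are summable.

\subsection{Singular and arithmetic distributions}
The other two distributional assumptions of Theorem 1 cannot be dropped either. Let $g$ be the identity and $S_n=X_1+\dots+X_n$.

First take $\phi(y)=|y|$ on $\R^4$, $F$ standard normal on $\R^3\times\{0\}$, and $x=(0,0,0,1)$. By transience, $\SF=(|S_n|^2+1)^{1/2}-|S_n|-|S_n|/n\to0$ almost surely, whereas $\IF=1$. So with a singular covariance, convergence of the sensitivity function does not imply (E).

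Next take $F$ uniform on $\{-1,1\}^2$ and $x=(0,1)$. For $j\ge3$, let $\ell_j$ be the power of $2$ with $20\log j\le4^{-j}/\ell_j<40\log j$. Tile each rectangle $[0,\ell_j]\times[2^{-j},2^{1-j}]$ by squares of side $\ell_j$. Let $\phi$ be the distance to the complement of the union of the open squares.

If $y\in\Z^2/m$ and $\phi(y)>0$, then $m>1/\ell_j$ and $y_2>2^{-j}$ for some $j$. Since $\log\log(1/\ell_j)\le2\log j$ and $s/\log\log s$ increases for $s\geq 1/\ell_j$, this forces $my_2^2>10\log\log m$. By the law of the iterated logarithm, $\SF=0$ eventually. Also $\IF=0$, so (E) holds.

However, for $2^{-k}=\ell_j/4$ we have $D_{2^{-k}}=1$ on a quarter of the vertical midline of the $j$th rectangle. Hence, for an integer $r$ with $r^2\le C\log j$, the set $A_k(1/2)\cap B_r$ contains a subset of a vertical line of length at least $1$. The uniform distribution on that subset has energy at most $2\pi^2$, by integration in $\xi_1$ and Plancherel's theorem in $\xi_2$. For $\epsilon\le1/2$ the series in (W) therefore dominates $c\sum_jj^{-C\epsilon}$, and (W) fails. Under the standard normal distribution, which has the same mean and covariance, the sensitivity function almost surely has no limit.

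\section{Discussion and conclusions}
For a Lipschitz function of one mean with finite positive variance, Corollary 1 gives the necessary and sufficient condition requested in \cite{Zhang}. Theorem 1 does the same for nonarithmetic distributions in every dimension. In these settings the sensitivity function cannot converge almost surely to a wrong value. Whether it converges does not depend on the covariance or the shape of the distribution.

Some cases remain open. We have no exact test for an individual distribution with infinite variance. Nor do we have one for arithmetic distributions when $d\ge2$, where Section 3.3 shows that the first two moments do not decide the matter. For general functionals, Theorem 3 characterizes $\AESF=\IF$ and a form of equivalence that is stable in $F$, but not almost sure convergence at a single $F$.

\section*{Appendix A: Proof of Theorem 1}
Assume $\mu=0$, and put $Y_i=g(X_i)$, $S_n=Y_1+\dots+Y_n$ and $T_n=D_{1/n}(S_n/n)$. The Lipschitz property gives $|D_h|\le L|v|$ and
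\begin{equation}\label{lip}
|D_h(y)-D_{h'}(y')|\le\frac{2L}h\big(|y-y'|+|v||h-h'|\big),\qquad
|\SF(x,R_n,F_n)-T_n|\le\frac{L|S_n|+2L|v|}n .
\end{equation}
The last bound tends to $0$ almost surely and in mean, using only a first moment. It thus suffices to study the bounded sequence $T_n$.

Fix $a$ in the support of $Y_1$, and let $H$ be the closed group generated by the differences of support points. Then $S_n\in na+H$. Since $H$ spans $\R^d$, the quotient $\R^d/H$ is compact. Positive constants $c,C$ may change from line to line. They never depend on $k$, $r$, $n$, $z$ or $\nu$.

\subsection*{Preliminary estimates}
\begin{Lem}\label{tail}
Let $q_k(r)=P(\max_{n\le2^{k+2}}|S_n|\ge r2^{k/2})$. For large $k$ there are $r_k\le k$ such that $\sum_kq_k(r_k)<\infty$ and $q_k(r)\le Ce^{-cr^2}$ for $0\le r\le r_k$.
\end{Lem}
\begin{proof}
Let $M=2^{k+2}$ and $\eta_k=k^{-2}+M\,\E\min\{1,(|Y_1|/\sqrt M)^3\}$. Summing geometric series gives $\sum_k\eta_k\le2+C\E|Y_1|^2$. For a coordinate $\zeta$ of $Y_1$, the truncation $\zeta'=\zeta\mathbf 1\{|\zeta|\le\sqrt M\}$ satisfies $|M\E\zeta'|\le\sqrt M\,\E\zeta^2$ and $\operatorname{Var}\zeta'\to\E\zeta^2>0$. The partial sums $W_n$ of that coordinate obey the L\'evy--Kolmogorov inequality
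\[
P\Big(\max_{n\le M}|W_n|\ge s\Big)\le2P\Big(|W_M|\ge s-\sqrt{2M\E\zeta^2}\Big).
\]
The Berry--Esseen theorem for the truncated sum now gives $q_k(r)\le Ce^{-cr^2}+C\eta_k$ for all $r\geq0$. Define $r_k$ by $e^{-cr_k^2}=\eta_k$.
\end{proof}

\begin{Lem}\label{upper}
There is $\theta_0>0$ such that, for every $K>0$, $j\ge0$ and probability measure $\kappa$,
\[
\int P(|S_j-y|\le K)\,\kappa(dy)\le C_K\int_{|\theta|\le\theta_0}e^{-cj|\theta|^2}|\hat\kappa(\theta)|\,d\theta .
\]
In particular, $\sup_yP(|S_j-y|\le K)\le C_Kj^{-d/2}$ for $j\ge1$.
\end{Lem}
\begin{proof}
Choose $\theta_0$ so that $|\E e^{i\theta\cdot Y_1}|\le e^{-c|\theta|^2}$ for $|\theta|\le\theta_0$. Let $\sigma$ be uniform on the centered ball of radius $\min(\theta_0/2,1/K)$. Then $4\hat\sigma(y)^2\ge\mathbf 1\{|y|\le K\}$, and $\hat\sigma^2$ is the Fourier transform of a bounded density on $B_{\theta_0}$. Evaluate at $S_j-y$ and apply Fubini's theorem.
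\end{proof}

We use Stone's local limit theorem \cite{Stone}, which covers lattice, nonlattice and mixed distributions. For continuous $f$ with compact support, it gives
\[
\sup_{y\in na+H}\Big|n^{d/2}\E f(S_n-y)-\varphi(y/\sqrt n)\int_Hf\,dm_H\Big|\to0,
\]
where $\varphi$ is the limiting normal density and $m_H$ is a suitably normalized Haar measure on $H$.

\begin{Lem}\label{lower}
There is $C_0$, depending only on the distribution of $Y_1$, such that for each $\delta>0$ and all large $n$,
\begin{equation}\label{fine}
P(|S_n-y|\le\delta)\ge c_\delta\,n^{-d/2}e^{-C_0|y|^2/n}\qquad(y\in na+H,\ |y|\le n^{2/3}).
\end{equation}
There is also $K_0$ such that
\begin{equation}\label{coarse}
P(|S_j-y|\le K_0)\ge cj^{-d/2}\qquad(j\ge1,\ |y|\le3\sqrt j).
\end{equation}
\end{Lem}
\begin{proof}
Split the $n$ steps into $q=1+\lfloor|y|^2/n\rfloor$ blocks of length $\ell$ or $\ell+1$, where $\ell=\lfloor n/q\rfloor$. Then $\ell\to\infty$ uniformly in $y$, and $|y|/q\le2\sqrt\ell$. For $i<q$, require the walk to be within $\sqrt\ell$ of $iy/q$ after block $i$. Given the past, each requirement asks an increment to lie in a ball of radius $\sqrt\ell$ whose center has norm at most $3\sqrt\ell$. By the central limit theorem this has probability at least some $p_0>0$, which depends only on the distribution.

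The last increment must be within $\delta$ of a point of norm at most $3\sqrt\ell$, and that point lies in the appropriate coset of $H$. By Stone's theorem this has probability at least $c_\delta n^{-d/2}$. This proves \eqref{fine} with $C_0=\log(1/p_0)$.

Every point is within a bounded distance of $ja+H$, so \eqref{coarse} follows for large $j$. Enlarging $K_0$ covers the remaining $j$.
\end{proof}

\begin{Lem}\label{count}
Suppose that $d=1$ or that $Y_1$ is nonarithmetic, and let $\delta>0$. There are $c_1,C_1>0$ with the following property. If $0<|t|\le c_1$ and $I$ is an interval of length $|I|\ge C_1/|t|$, then at least $c_1|I|$ integers $n\in I$ satisfy $\dist(nt,na+H)\le\delta$.
\end{Lem}
\begin{proof}
In the nonarithmetic case, the support of $Y_1$ lies in no proper closed subgroup, so $\Z a$ is dense in $\R^d/H$. Choose $M$ such that $\{ja:|j|\le M\}$ is $\delta/2$-dense there. Given an integer $n_0$, pick $|j|\le M$ with $ja$ within $\delta/2$ of $n_0(t-a)$ modulo $H$. Then $n=n_0+j$ works if $M|t|\le\delta/2$.

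In the arithmetic case with $d=1$, we have $H=\ell\Z$ and $qa\in H$ for some $\ell>0$ and integer $q\ge1$. We may assume $\delta<\ell/2$. If $|I||t|\ge4\ell$, the interval $tI$ contains at least $|I||t|/(2\ell)$ of the intervals $[i\ell-\delta,i\ell+\delta]$. If $q|t|\le\delta$, each of these contains at least $\delta/(q|t|)$ points $nt$ with $n\in q\Z$.
\end{proof}

\begin{Lem}\label{point}
If $|A_k(\epsilon)\cap B_r|\to0$ for all $\epsilon$ and $r$, then $D_h(hw)\to b$ as $h\downarrow0$, uniformly for bounded $w$.
\end{Lem}
\begin{proof}
The functions $f_h(z)=[\phi(hz)-\phi(0)]/h$ are $L$-Lipschitz and vanish at $0$. Let $f$ be a locally uniform limit along a sequence $h\to0$. By hypothesis,
\[
[f_h(z+hv)-f_h(z)]/h=D_{h^2}(hz)\to b
\]
boundedly and locally in measure. Integrating against smooth test functions shows that $\partial_vf=b$ as a distribution, so $f(w+v)-f(w)=b$ for all $w$. Since $D_h(hw)=f_h(w+v)-f_h(w)$, the Arzel\`a--Ascoli theorem finishes the proof.
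\end{proof}

\subsection*{Proof of part (i)}
By (W), \eqref{cap} and Lemma \ref{point}, $D_h(hw)\to b$ locally uniformly, and in particular $\IF=b$. It remains to prove $T_n\to b$ almost surely, since bounded convergence then gives $\AESF=b$.

Fix $\epsilon>0$, a large $k$ and an integer $1\le r\le r_k+1$. Put $N=2^k$, $J=\lfloor N/r^2\rfloor$ and $Z_n=\sqrt NS_n/n$. Let $\tau$ be the first $n\in[N,2N]$ with $Z_n\in A_k(\epsilon)$ and $r-1\le|Z_n|<r$, and let $\tau=\infty$ if there is none. Write $p=P(\tau<\infty)$. We claim that
\begin{equation}\label{hit}
p\le Cr^2e^{-cr^2}\Cp\big(A_k(\epsilon/2)\cap B_{r+1}\big).
\end{equation}

Assume $p>0$, and let $\nu=P(\tau<\infty,\,Z_\tau\in\cdot\,)$, a measure of mass $p$. For $r-1\le|z'|<r$, let $V(z')$ count the $n\in[N,3N]$ with $|S_n-nz'/\sqrt N|\le K_0$. For such an $n$, one of the two halves of the sum $S_n$ has norm at least $(r-2)\sqrt N/2$. Apply Lemma \ref{tail} to that half and, conditionally on it, Lemma \ref{upper} to the other half. This gives
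\[
\E V(z')\le CN^{1-d/2}e^{-cr^2}.
\]
If $\tau<\infty$, $j\le J$ and $|Z_\tau-z'|\le\sqrt{j/N}$, then
\[
|(\tau+j)z'/\sqrt N-S_\tau|\le2\sqrt j+jr/\sqrt N\le3\sqrt j .
\]
The strong Markov property and \eqref{coarse} thus give $\E V(z')\ge c\sum_{j=1}^Jj^{-d/2}\nu\{z:|z-z'|\le\sqrt{j/N}\}$. Integrate both bounds against $\nu(dz')$. With $\Pi(s)=(\nu\otimes\nu)\{|z-z'|\le s\}$, we obtain
\begin{equation}\label{pairs}
\sum_{j=1}^J(N/j)^{d/2}\,\Pi\big(\sqrt{j/N}\big)\le CNe^{-cr^2}p .
\end{equation}

Let $\sigma_s$ be uniform on $B_{s/2}$. By Plancherel's theorem, $\int|\hat\nu\hat\sigma_s|^2\le Cs^{-d}\Pi(s)$. Also $|\hat\sigma_s|\ge1/2$ for $|\xi|\le1/s$. Fix $\delta\in(0,1)$ with $4L\delta\le\epsilon$, and put $\sigma=\sigma_{\delta/\sqrt N}$. Since
\[
\frac1{1+|\xi|^2}\le\frac1J\Big(1+\sum_{j=1}^J\mathbf 1\{|\xi|^2\le N/j\}\Big),
\]
inequality \eqref{pairs} gives
\[
\En(\nu*\sigma)\le\frac1J\Big(\int|\hat\nu\hat\sigma|^2+\sum_{j=1}^J\int_{|\xi|^2\le N/j}|\hat\nu|^2\Big)
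\le\frac CJ\sum_{j=1}^J(N/j)^{d/2}\,\Pi\big(\sqrt{j/N}\big)\le Cr^2e^{-cr^2}p .
\]
By \eqref{lip}, $\nu*\sigma/p$ is a probability measure on $A_k(\epsilon/2)\cap B_{r+1}$. That set therefore has capacity at least $p^2/\En(\nu*\sigma)$, which proves \eqref{hit}.

If $|T_n-b|>\epsilon$ for some $n\in[N,2N]$, then $Z_n\in A_k(\epsilon)$. The probability of this is at most $q_k(r_k)$ plus the sum of \eqref{hit} over $r$. These bounds are summable in $k$ by Lemma \ref{tail} and (W), so the Borel--Cantelli lemma gives $T_n\to b$. \qed

\subsection*{Proof of part (ii)}
By the Hewitt--Savage law, $\limsup T_n$ and $\liminf T_n$ are almost surely constant. Hence $T_n\to b$ almost surely for some constant $b$.

Fix $\epsilon,\lambda>0$. Choose a power of two $Q\ge\max(4,100C_0/\lambda)$, and put $\epsilon'=\epsilon/(2Q+2)$. Choose $\delta\in(0,1)$ with $L(4+|v|)\delta\le\epsilon'$, and take $C_1$ from Lemma \ref{count}. For large $k$ put
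\[
N=2^k,\qquad m=m_k=N/Q,\qquad A_k'=A_k(\epsilon)\cap\{|z|>C_2/\sqrt N\},\qquad C_2=|v|+C_1Q/\delta .
\]
Let $\mathcal F_m=\sigma(Y_1,\dots,Y_m)$ and $U_k=\{|S_m|\le a_0\sqrt m\}$, where $a_0^2=2\E|Y_1|^2$. Then $P(U_k)\ge1/2$. Fix an integer $1\le r\le k$.

\emph{Step 1: passing to a smaller sample size.} We show that an error at scale $1/N$ is already visible at sample sizes of order $N/Q$. This is what allows $\lambda$ to be arbitrarily small.

Let $z\in A_k'\cap B_r$ and $t=z/\sqrt N$. Pick $h\in[1/(2N),1/N]$ with $|D_h(t)-b|>\epsilon$. With $u=1/(4m)$,
\[
h[D_h(t)-b]=(u+h)[D_{u+h}(t)-b]-u[D_u(t+hv)-b].
\]
Since $2u/h\le Q$, one of the pairs $(t',u')=(t,u+h)$ and $(t',u')=(t+hv,u)$ satisfies $|D_{u'}(t')-b|>2\epsilon'$. As $u\le u'\le2u$, the interval $I=[1/u',1/u'+\delta m]$ lies in $[2m,5m]$. Put $K=2+2|v|$. By \eqref{lip}, for $n\in I$,
\begin{equation}\label{detect}
|S_n-nt'|\le2\delta\quad\Longrightarrow\quad|T_n-b|>\epsilon'\ \text{ and }\ |S_n-nt|\le K .
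\end{equation}

\emph{Step 2: first moment.} Let $\nu$ be a probability measure of finite energy on $A_k'\cap B_r$, and define
\[
V=\sum_{n=2m}^{5m}\int\mathbf 1\big\{|T_n-b|>\epsilon',\ |S_n-nz/\sqrt N|\le K\big\}\,\nu(dz).
\]
In Step 1 we have $|t'|\delta m\ge C_1$ and $|t'|\le k/\sqrt N+|v|/N\to0$. By Lemma \ref{count}, for at least $cm$ values $n\in I$ there is $y\in na+H$ with $|y-nt'|\le\delta$. The point $y-S_m$ belongs to $(n-m)a+H$. On $U_k$, for large $k$,
\[
|y-S_m|\le\sqrt m\,\big(5r/\sqrt Q+a_0+1\big)\le m^{2/3}.
\]
Apply \eqref{fine} to $S_n-S_m$, noting that $m\le n-m\le4m$ and $50C_0/Q\le\lambda/2$. Together with \eqref{detect}, this gives
\[
\E[V\mid\mathcal F_m]\ge cN^{1-d/2}e^{-\lambda r^2/2}\qquad\text{on }U_k .
\]

\emph{Step 3: second moment.} Drop the condition on $T_n$. The Markov property and the last bound of Lemma \ref{upper} give
\[
\E[V^2\mid\mathcal F_m]\le CN^{-d/2}\sum_{2m\le n\le n'\le5m}\iint P\Big(\Big|S_{n'-n}-\frac{n'z'-nz}{\sqrt N}\Big|\le2K\Big)\nu(dz)\nu(dz').
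\]
Apply Lemma \ref{upper} with $\kappa$ the distribution of $(n'z'-nz)/\sqrt N$. It satisfies
\[
2|\hat\kappa(\theta)|\le|\hat\nu(n\theta/\sqrt N)|^2+|\hat\nu(n'\theta/\sqrt N)|^2 .
\]
Also $\sum_{j=0}^{3m}e^{-cj|\theta|^2}\le CN/(1+N|\theta|^2)$ for $|\theta|\le\theta_0$. Substituting $\xi=n\theta/\sqrt N$, we get
\[
\E[V^2\mid\mathcal F_m]\le CN^{1-d/2}\sum_{n=2m}^{5m}\int\frac{|\hat\nu(n\theta/\sqrt N)|^2}{1+N|\theta|^2}\,d\theta\le CN^{2-d}\En(\nu).
\]

\emph{Step 4: summation.} Let $G_k$ be the event that $|T_n-b|>\epsilon'$ for some $n\in[2m_k,5m_k]$. It contains $\{V>0\}$. Apply the Cauchy--Schwarz inequality and take the supremum over $\nu$ and $r$:
\[
P(G_k\mid\mathcal F_{m_k})\ge c\,p_k\mathbf 1_{U_k},\qquad p_k=\max_{1\le r\le k}e^{-\lambda r^2}\Cp(A_k'\cap B_r).
\]
Almost surely only finitely many $G_k$ occur, and $G_k\in\mathcal F_{m_{k+3}}$. L\'evy's conditional Borel--Cantelli lemma, applied to each residue class modulo $3$, shows that $\Gamma=\sum_kp_k\mathbf 1_{U_k}$ is almost surely finite. Choose $M$ with $P(\Gamma\le M)\ge3/4$. Then
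\[
M\ge\sum_kp_k\,P(U_k\cap\{\Gamma\le M\})\ge\frac14\sum_kp_k .
\]

In particular $p_k\to0$, so $|A_k(\epsilon)\cap B_r|\to0$ by \eqref{cap}. As $\epsilon$ was arbitrary, Lemma \ref{point} applies. It shows that $A_k(\epsilon)$ has no point with $|z|\le C_2/\sqrt N$ for large $k$, that is, $A_k'=A_k(\epsilon)$. For such $k$,
\[
\sum_{r\ge1}e^{-2\lambda r^2}\Cp(A_k(\epsilon)\cap B_r)\le Cp_k+C\sum_{r>k}r^de^{-2\lambda r^2},
\]
which is summable in $k$. Since $\epsilon$ and $\lambda$ were arbitrary, (W) holds. \qed

\section*{Appendix B: Proofs of the remaining results}
\begin{proof}[Proof of Corollary 1]
Under (E), Theorem 1 shows that $D_h(\mu)$ and $D_h(\mu-hv)$ both tend to $b$. Thus $\phi'(\mu)$ exists and $b=v\phi'(\mu)$. It remains to rewrite (W) for this $b$. If $s=\dist(0,A_k(\epsilon))$, then \eqref{cap} gives
\[
c_\lambda e^{-2\lambda s^2}\le\sum_re^{-\lambda r^2}\Cp(A_k(\epsilon)\cap B_r)\le C_\lambda e^{-\lambda s^2/2}.
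\]
When $v=1$ we have $s=2^{k/2}\rho_k(\epsilon)$, which gives the result. In general, $D_h(y)/v$ is the slope of the chord of $\phi$ between $y$ and $y+hv$. Replacing $v$ by $1$ therefore rescales $\epsilon$, changes $k$ by a bounded amount, and moves $y$ by $O(2^{-k})$. None of these affects convergence for all $\epsilon$ and $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The strong law and \eqref{lip} give (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Suppose that (c) fails, and take $\mu=0$. The bounded derivative $f=\partial_v\phi$ exists almost everywhere. For each $h$, we have $D_h(y)=\int_0^1f(y+shv)\,ds$ for almost every $y$. Since $D_h$ is continuous, $f$ cannot have an essential limit at $0$. Hence there are Lebesgue points $t_k$ of $f$ such that $|t_k|\le2^{-k}$ and $f(t_k)$ does not converge.

Let $Z$ be standard normal in $\R^d$ and $\xi_j$ be Bernoulli$(p_j)$, all independent, with $p_j$ chosen below. Put
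\[
Y^{(k)}=Z+t_1+\sum_{j<k}\frac{\xi_j}{p_j}(t_{j+1}-t_j),\qquad Y=\lim_kY^{(k)} .
\]
The series converges absolutely in $L^1$, with $\E Y^{(k)}=t_k$ and $\E Y=0$.

Suppose that $p_1,\dots,p_{k-1}$ are fixed, and let $\bar Y^{(k)}_n$ be the mean of $n$ independent copies of $Y^{(k)}$. The variables $\sqrt n(\bar Y_n^{(k)}-t_k)$ are tight and have densities bounded by $1$. For each $M$,
\[
\E|D_{1/n}(\bar Y_n^{(k)})-f(t_k)|\le2L|v|\,P\big(\sqrt n|\bar Y_n^{(k)}-t_k|>M\big)+\int_{|z|\le M+|v|}|f(t_k+z/\sqrt n)-f(t_k)|\,dz .
\]
The left side therefore tends to $0$. Choose $n_k>n_{k-1}$ making it at most $1/k$, and then set $p_k=2^{-k}/n_k$.

Under the natural coupling, $P(\bar Y_{n_k}\ne\bar Y^{(k)}_{n_k})\le n_k\sum_{j\ge k}p_j\le2^{1-k}$. Thus $\E D_{1/n_k}(\bar Y_{n_k})-f(t_k)\to0$. By \eqref{lip}, the AESF does not exist when $F$ is the distribution of $Y$, $g$ is the identity and $x=v$. So (b) fails.
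\end{proof}

\begin{proof}[Proof of Theorem 3]
For a distribution $G$, let $m_n(t)=\E_{G^t}R_n$ and $e_n(t)=\ESF(x,R,G^t,n)$. Both are polynomials in $t$, and $m_n(t)\to R(G^t)$ boundedly. We differentiate as for Bernstein polynomials. Since $dG^t/dt=(\Delta_x-G^t)/(1-t)$, symmetry gives
\[
(1-t)m_{n+1}'(t)=e_n(t)-(n+1)[m_{n+1}(t)-m_n(t)].
\]
Divide by $(1-t)(n+1)$, integrate over $[0,h]$ with $h<1$, and sum over $n\le N$. The last term telescopes and stays bounded, so
\begin{equation}\label{logavg}
R(G^h)-R(G)=\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1{n+1}\int_0^h\frac{e_n(t)}{1-t}\,dt .
\end{equation}
Under the hypothesis of (i), this becomes $R(F^h)-R(F)=\int_0^h\AESF(x,R,F^t)(1-t)^{-1}dt$ for small $h$. Dividing by $h$ proves (i).

For (ii), assume the left-hand limit and fix $\eta>0$. The Prokhorov distance from $G^t$ to $G$ is at most $t$. Hence $|e_n(t)-b|\le\eta$ for all $G$ near $F$, all small $t$ and all large $n$. By \eqref{logavg},
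\[
|R(G^h)-R(G)+b\log(1-h)|\le\eta|\log(1-h)|
\]
for such $G$ and small $h$, which gives the right-hand limit.

Conversely, assume the right-hand limit. The sensitivity function is the difference quotient at the empirical distribution, with $h=1/(n+1)$. If $G_j\to F$ and $n_j\to\infty$, the empirical distribution of $n_j$ observations from $G_j$ tends weakly to $F$ in probability. This follows from Chebyshev's inequality for a countable convergence-determining class of bounded continuous functions. Bounded convergence then gives the left-hand limit. Finally, $F_n\to F$ weakly almost surely, so $\SF\to b$ almost surely. Taking $G=F$ in the two limits gives $\AESF=\IF=b$.
\end{proof}

\end{document}
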